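\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\endpf{\hfill$\blacksquare$\medskip}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Multi-Class Wardrop Equilibria on Dense One-Way Grids\\ Have Optimal Worst-Case Congestion up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
{\bf Abstract}
We study non-atomic selfish routing on an $n\times n$ grid whose links point East or South, the model of a dense ad hoc network with directional antennas. The origin-destination matrix is arbitrary, except that every node sends and receives at rate at most $\rho$. If the links have a common convex, strictly increasing cost, we prove that at Wardrop equilibrium no link carries more than $C\rho n$, with $C$ an absolute constant. For some such matrices, every routing has a load of order $\rho n$. The bound extends to power costs and to H\"older continuous, location dependent coefficients, with a constant that depends on these data. It follows that the multi-class continuum equilibrium of this model is bounded when the densities of origins and destinations are bounded. The guarantee cannot be made matrix by matrix: for linear costs we construct a demand that can be routed with loads at most $2$, but whose equilibrium has a load of at least $n^{1/22}/3$.
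}

\section{Introduction}

The throughput and the lifetime of a dense wireless network are limited by its busiest links. Delay-based protocols such as that of Gupta and Kumar \cite{GK97} do not control this maximum. They send each packet along a path of least total cost, and their operating point is a Wardrop equilibrium. A packet will cross a short, heavily loaded stretch if it saves a little on a long one. Can many classes of traffic, each behaving in this way, build a hot spot that gets worse as the network becomes denser?

We answer this question for the network of Silva, Altman, Bernhard and Debbah \cite{SABD}, in which transmissions go only from West to East or from North to South. They describe the multi-class continuum equilibrium by a coupled system of Hamilton-Jacobi-Bellman equations, one per class. They note that the system is hard to analyse, and continue with a single class.

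{\bf Approaches from physics and load balancing:}
Dense networks have been modelled by optics \cite{Jacquet}, where costs do not depend on congestion, and by electrostatics \cite{TT}, where any origin may be paired with any destination. Hyyti\"a and Virtamo \cite{HV} and Popa {\it et al.} \cite{Popa} keep the pairing and design routes that lower the maximal load. These routes are planned, and do not arise from the choices of users.

{\bf Approaches from road traffic:}
Continuum traffic models go back to Wardrop \cite{Wardrop} and Beckmann \cite{Beckmann}, and the one-way model to Dafermos \cite{Dafermos}. Carlier, Jimenez and Santambrogio \cite{CJS} gave a rigorous formulation by measures on paths. Limits of discrete networks were derived in \cite{BC,Hatchi}. These works place the flow in the space defined by the total cost, for instance $L^2$ for affine link costs. Pointwise bounds are known in two-way models when the pairing is free \cite{BCS,BrC,BBJ}. There the flow is a function of the gradient of one potential, which solves a degenerate elliptic equation. A prescribed pairing destroys this reduction, and we know of no published pointwise bound of the right order for the multi-class one-way model. On finite networks, the classical price of anarchy \cite{RT} concerns total cost, as does the recent study \cite{LM} of one-way grids with a single origin and destination.

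{\bf Contribution and structure of the paper:}
Suppose that each node sends and receives at rate at most $\rho$. For the costs specified in Section~\ref{model}, which include every convex, strictly increasing cost common to all links, Theorem~\ref{main} bounds all equilibrium loads by $C\rho n$. The constant depends neither on $n$ nor on the number of classes. Thus links of capacity $W$ support a rate $W/(Cn)$ per node under selfish routing, for every one-way traffic pattern. The network has $n^2$ nodes, so this is the square-root scaling of \cite{GK00}.

The main tool, in Section~\ref{geometry}, is a way to level the horizontal loads that preserves all origin-destination pairs and, away from a sparse set of columns, averages the vertical loads. In Section~\ref{user} we compare the equilibrium with the levelled flow and apply De Giorgi's iteration \cite{DG}. The levelling is a variant of the divisible sandpile \cite{LP}. Testing a minimizer against a smoothing that preserves the constraints is an idea of Brezis and Stampacchia \cite{BS}; Lavenant and Santambrogio \cite{LS} use a related one for $L^\infty$ bounds in mean field games.

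Section~\ref{continuum} passes to the continuum. Section~\ref{example} shows that, for a particular matrix, the maximal equilibrium load can exceed the best possible one by a power of $n$.

\section{Directional Antennas and Multi-Class Traffic}\label{model}

\subsection{The model}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Nodes are the points $z=(x,y)$ of $[n]^2\subset\Z^2$, with $x$ increasing eastwards and $y$ southwards. Distances $|z-z'|$ are in the maximum norm. The {\sl horizontal link} $(x,y)$ leads from $(x,y)$ to $(x+1,y)$, and the {\sl vertical link} $(x,y)$ leads to $(x,y+1)$.

A {\sl route} from $o=(o_1,o_2)$ to $d=(d_1,d_2)$, where $o\le d$ in each coordinate, is a directed path. We encode it by a nondecreasing function $\pi:\Z\to\Z$, equal to $o_2$ for $x<o_1$ and to $d_2$ for $x\ge d_1$. The route uses the horizontal links $(x,\pi(x))$ for $o_1\le x<d_1$, and the vertical links $(x,y)$ with $\pi(x-1)\le y<\pi(x)$.

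A {\sl routing} assigns nonnegative rates to finitely many routes. Its {\sl traffic matrix} $\gamma(o,d)$ is the total rate from $o$ to $d$. The rates sent and received by a node are
\[
\rho^+(z)=\sum_d\gamma(z,d),\qquad \rho^-(z)=\sum_o\gamma(o,z).
\]
Its {\sl flow} $T=(T_1,T_2)$ gives the loads of the horizontal and vertical links.

A link in direction $i$ costs $c_i(z,T_i(z))$ per packet, and costs add along routes. A routing is a {\bf Wardrop equilibrium} if each route of positive rate is cheapest among the routes with the same endpoints. For continuous increasing costs, the equilibria with matrix $\gamma$ are the minimizers of
\begin{equation}\label{pot}
\sum_{i,z}\Psi_i(z,T_i(z)),\qquad \Psi_i(z,s)=\int_0^sc_i(z,r)\,dr,
\end{equation}
among the routings of $\gamma$ \cite{BMW}. In particular they exist.

We take $c_i(z,s)=h_i(z)+k_i(z)g(s)$. For some $\rho>0$, $\alpha,\beta\in(0,1]$ and $\kappa\ge1$, we assume the following.
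\begin{itemize}
\item[(A1)] {\bf Demand:} $\rho^+(z)\le\rho$ and $\rho^-(z)\le\rho$ at every node.
\item[(A2)] {\bf Congestion:} $g$ is continuous on $[0,\infty)$, $g(0)=0$, and $g(s)/s^\beta$ is positive and nondecreasing for $s>0$.
\item[(A3)] {\bf Location:} $1\le k_i\le\kappa$, and
\[
|k_i(z)-k_i(z')|\le\kappa\Big(\frac{|z-z'|}n\Big)^\alpha,\qquad
|h_i(z)-h_i(z')|\le\kappa\,g(\rho n)\Big(\frac{|z-z'|}n\Big)^\alpha .
\]
\end{itemize}
There is no upper bound on the growth of $g$. The monomial and affine costs of \cite{SABD} are covered when their coefficients satisfy (A3).

\subsection{The bound on the loads}

\begin{theorem}\label{main}
Under (A1)--(A3), the flow of every Wardrop equilibrium satisfies
\[
\max_{i,z}T_i(z)\le C\rho n,
\]
where $C$ depends only on $\alpha$, $\beta$ and $\kappa$. In particular, if (A1) holds and all links have the same convex, strictly increasing cost $c$, the bound holds with an absolute constant.
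\end{theorem}

The last statement is the case $g=c-c(0)$, $\alpha=\beta=\kappa=1$. The order $\rho n$ is optimal. If each node in the western half of a row sends $\rho$ to its own partner in the eastern half, every routing has a load $\rho\lfloor n/2\rfloor$.

\begin{remark}\rm
The theorem also applies in three related settings.
\begin{enumerate}[i.]
\item For the queueing delay $c(s)=1/(W-s)$ and an equilibrium with loads below $W$, replace $c$ by its tangent beyond the largest load. The constant does not depend on $W$.
\item If users may choose among several destinations, an equilibrium is also an equilibrium for the matrix that it induces. It suffices that this matrix satisfy (A1).
\item A global optimum is an equilibrium for the marginal costs. It obeys the bound whenever $(sg(s))'$ satisfies the assumptions made on $g$, as for monomials and for polynomials with nonnegative coefficients.
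\end{enumerate}
\end{remark}

\section{Geometry of Rerouting}\label{geometry}

This section does not involve costs. A {\sl rerouting} splits each route into portions and replaces each portion by a route with the same endpoints. Formally, it is a measure on pairs $(\pi,\pi')$ whose first marginal is the given routing. It {\sl moves} traffic from the horizontal link $(x,\pi(x))$ to $(x,\pi'(x))$ when these differ. Reroutings can be composed and averaged, and those of a given routing form a compact set.

Suppose that a rerouting changes a flow $S$ into $S'$. The indicator that $\pi$ uses the vertical link $(x,y)$ is $\one\{\pi(x)>y\}-\one\{\pi(x-1)>y\}$. Therefore
\begin{equation}\label{stream}
(S_2'-S_2)(x,y)=\psi(x,y)-\psi(x-1,y),\qquad
\psi(x,y)=\sum_{y'>y}(S_1'-S_1)(x,y').
\end{equation}

\subsection{Moving traffic to an adjacent row}

\begin{lemma}\label{flip}
Consider a routing with flow $S$ and a row $y$. Write $S_1(\cdot,y)=G+R$ with $G,R\ge0$.
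\begin{enumerate}[i.]
\item Suppose that $R(x)\ge R(x+1)+\rho^-(x+1,y)$ whenever $G(x)>0$. Then some rerouting moves exactly $G(x)$ from $(x,y)$ to $(x,y+1)$ for every $x$, and moves nothing else.
\item Suppose that $R(x)\ge R(x-1)+\rho^+(x,y)$ whenever $G(x)>0$. Then the same holds with $y-1$ in place of $y+1$.
\end{enumerate}
\end{lemma}

{\bf Proof.-}
(i) Consider the reroutings that move amounts $G'(x)\le G(x)$ from $(x,y)$ to $(x,y+1)$, and nothing else. Choose one that maximizes $\sum G'$. If $G'\ne G$, let $x$ be the largest integer with $G'(x)<G(x)$. The new load is greater than $R(x)$ on $(x,y)$, and equals $R(x+1)$ on $(x+1,y)$. By hypothesis, some of the traffic on $(x,y)$ neither continues eastwards nor ends at the node $(x+1,y)$. It therefore turns South there. Exchange these two steps, East and South, for a small portion of this traffic. This increases $G'(x)$ and moves nothing else, a contradiction.

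(ii) Reverse all routes, rotate the grid by a half turn, and apply (i).
\endpf

\subsection{Levelling the horizontal loads}

Fix integers $\ell\ge2$ and $\omega$. Call an integer {\sl marked} if it is congruent to $\omega$ modulo $\ell$. Let $\underline x\le x\le\overline x$ be the nearest marked integers on either side of $x$. For a vertical interval $P=\{x\}\times[y_1,y_2]$, put $P^+=\{x\}\times[y_1-1,y_2+1]$.

\begin{proposition}\label{level}
Consider a routing in the rows $1,\dots,n$, with flow $S$, whose origins and destinations all lie in marked columns. Let $\tau:\Z^2\to[0,\infty]$ satisfy
\begin{equation}\label{tau}
\tau(x,y)=\tau(\underline x,y),\qquad \tau(x-1,y)\ge\tau(x,y)+\rho^-(x,y),
\end{equation}
and let $e=(S_1-\tau)^+$. Then there are a rerouting, with new flow $S'$, and a finite set $\Omega\supset\{e>0\}$ of horizontal links, with the properties below. We call the maximal vertical intervals of $\Omega$ its {\sl pools}.
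\begin{enumerate}[(a)]
\item Each pool $P$ lies in the rows $1,\dots,n$ of a column where $e\not\equiv0$, and $\sum_P(S_1-\tau)\ge0$.
\item Traffic is moved only from links of a pool $P$ to links of $P^+$.
\item $S_1'-S_1=\sum_P(a_P-e\one_P)$, where $a_P$ is supported in $P^+$, has total mass $\sum_Pe$, and satisfies $0\le a_P\le(\tau-S_1)^+$.
\item For each unmarked $x$ there is a doubly stochastic matrix $K$ with
\[
S_2'(x,y)\le\sum_{y'}K(y,y')S_2(x,y').
\]
If $K(y,y')>0$ and $\min(y,y')<y''\le\max(y,y')$, then $(x-1,y'')$ or $(x,y'')$ is in $\Omega$.
\end{enumerate}
\end{proposition}

{\bf Proof.-}
We construct flows $S^0=S,S^1,\dots$ by successive reroutings. Given $S^j$, put
\[
e^j=(S_1^j-\tau)^+,\qquad v^j(x,y)=\min_{\underline x\le x'\le x}e^j(x',y),\qquad u^j=e^j-v^j .
\]
Fix a row and omit it from the notation. The amounts $e^j$ can be moved South. Indeed, the remainder is $R=\min(S_1^j,\tau)$, which equals $\tau$ where $e^j>0$, so \eqref{tau} gives the hypothesis of Lemma~\ref{flip}(i).

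The amounts $u^j$ can be moved North. Now $R=\min(S_1^j,\tau)+v^j$. If $u^j(x)>0$, then $x$ is unmarked, $e^j(x)>0$ and $v^j(x)=v^j(x-1)$. Hence $\rho^+(x)=0$ and $R(x)=\tau(x-1)+v^j(x-1)\ge R(x-1)$, as Lemma~\ref{flip}(ii) requires.

Let $S^{j+1}$ result from the average of these $2n$ reroutings. With $\varepsilon=1/(2n)$, each horizontal link sends $\varepsilon e^j$ to its southern neighbour and $\varepsilon u^j$ to its northern one.

{\sl Convergence.} One step increases $\sum_{x,y}y^2S_1^j(x,y)$ by
\[
\varepsilon\sum_{x,y}\big[(2y+1)e^j-(2y-1)u^j\big]\ge2\varepsilon\sum_{x,y}e^j .
\]
The quantity being increased is bounded, because routes stay in the rectangles spanned by their endpoints. Thus $\sum_j\sum_{x,y}e^j<\infty$, and $S^j$ converges to a flow $S'$ with $S_1'\le\tau$. Any limit point of the composed reroutings realizes $S'$.

{\sl Horizontal links.} Let $\Omega$ be the set of links where $e^j>0$ for some $j$. Only these links ever send traffic, and only to adjacent rows. This gives (b) and the location of the pools in (a).

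A link sends at most $2\varepsilon e^j\le e^j$ in one step, so a load that has reached $\tau$ never falls below it. Hence $S_1'=\tau$ on $\Omega$. Define $a_P=(\tau-S_1)^+$ on $P$. On each of the two links of $P^+\setminus P$, let $a_P$ be the total amount received from $P$. These two links never send and never exceed $\tau$, so conservation of mass gives (c). A pool receives nothing from outside, so $\sum_PS_1\ge\sum_PS_1'=\sum_P\tau$. This completes (a).

{\sl Vertical links.} Let $x$ be unmarked. The flow is conserved at the node $(x,y)$, and $\tau(x,y)=\tau(x-1,y)$. So for some $\theta_y\in[0,1]$,
\begin{align*}
e^j(x,y)-e^j(x-1,y)&=\theta_y\big[S_1^j(x,y)-S_1^j(x-1,y)\big]\\
&=\theta_y\big[S_2^j(x,y-1)-S_2^j(x,y)\big].
\end{align*}
We take $\theta_y=0$ if neither $(x-1,y)$ nor $(x,y)$ is in $\Omega$. For one step, the function in \eqref{stream} is
\[
\psi(x,y)=\varepsilon\big[e^j(x,y)-e^j(x,y+1)+v^j(x,y+1)\big].
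\]
Since $v^j(x,\cdot)\le v^j(x-1,\cdot)$, we obtain in the column $x$
\[
S_2^{j+1}(y)\le S_2^j(y)+\varepsilon\theta_y\big[S_2^j(y-1)-S_2^j(y)\big]
+\varepsilon\theta_{y+1}\big[S_2^j(y+1)-S_2^j(y)\big].
\]
The right side is $(K_jS_2^j)(y)$ for a symmetric stochastic matrix $K_j$, equal to the identity outside a fixed finite block. Any limit point $K$ of $K_j\cdots K_0$ satisfies (d).
\endpf

\section{User Optimization and the Maximal Load}\label{user}

We now prove Theorem~\ref{main}. The letter $C$ denotes constants that depend only on $\alpha,\beta,\kappa$.

Changing the unit of traffic, we assume $\rho=1$. Adding a constant to $h_i$ does not change the equilibria, so we assume $\min h_i=0$. Then $0\le h_i\le\kappa g(n)$. Extend $h_i$ and $k_i$ to $\Z^2$ by projecting each coordinate onto $[n]$, and extend $T$ by zero. Let $M=\max_{i,z}T_i(z)$. We may assume $M\ge16n$. Put
\[
\xi_i(z)=c_i(z,T_i(z)),\qquad w_i(z)=g\big(\max(T_i(z),n)\big).
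\]
By (A3), for $s\le T_i(z)$ and any $z'$,
\begin{equation}\label{freeze}
0\le c_i(z',s)\le2\kappa w_i(z),\qquad
|c_i(z',s)-c_i(z,s)|\le2\kappa\Big(\frac{|z-z'|}n\Big)^\alpha w_i(z).
\end{equation}
By (A2) and the inequality $1-r^\beta\ge\beta(1-r)$ on $[0,1]$,
\begin{equation}\label{gain}
c_i(z,s')-c_i(z,s)\ge\beta\,g(s')\,\frac{s'-s}M\qquad(0\le s\le s'\le M).
\end{equation}

We measure high loads against a tilted level, the tilt being needed for \eqref{tau}. Let $f_i(z)=T_i(z)+x+y$ and
\[
Z_i(t)=\sum_{z\in[n]^2}w_i(z)\big(f_i(z)-t\big)^+,\qquad Z=Z_1+Z_2,\qquad Y=\frac Z{Mn^2g(n)} .
\]

\subsection{Comparison of two levels}

\begin{proposition}\label{recursion}
If $M/2\le t-\delta<t+\delta\le3M/4$, then
\[
Y(t+\delta)\le C\,(M/\delta)^3\,Y(t-\delta)^{1+\alpha/4}.
\]
\end{proposition}

{\bf Proof.-}
By symmetry between the directions, it suffices to bound $Z_1(t+\delta)$. Call a nonempty vertical interval $I\subset[n]^2$ {\sl heavy} if $\sum_I(f_1-t)\ge0$. If there is none, then $Z_1(t+\delta)=0$. Otherwise, let $p$ be the largest cardinality of a heavy interval. Let $N$ be the set of points within distance $1$ of a heavy interval, and put
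\[
B=\sum_{z\in N}\big(w_1(z)+w_2(z)\big).
\]

{\sl Step 1: heavy intervals are short.}
Take a heavy interval of cardinality $p$ and translate it eastwards. At each step the sum of $T_1$ over it loses at most $M+p$, since at most $M$ leaves through the bottom vertical link and at most $p$ is absorbed. So the sum of $f_1$ loses at most $M$. The translates by $0\le j\le p\delta/(2M)$ therefore satisfy $\sum(f_1-t+\delta)\ge p\delta/2$. They cannot reach the column $n$, where $f_1\le2n<t-\delta$. Since $w_1\ge g(n)$, summing over $j$ gives $Z(t-\delta)\ge g(n)p^2\delta^2/(4M)$, that is,
\[
(p/n)^2\le4(M/\delta)^2\,Y(t-\delta).
\]
It is thus enough to prove
\begin{equation}\label{goal}
Z_1(t+\delta)\le C(M/\delta)^2(p/n)^{\alpha/2}Z(t-\delta).
\end{equation}
Choose $\ell=\lceil\sqrt{pn}\,\rceil$, so that $\max(2,p)\le\ell\le\min(n,2\sqrt{pn})$. If $\delta<8\ell$, then $(p/n)^{\alpha/2}\ge\ell/(2n)\ge\delta/M$, and \eqref{goal} holds because $Z$ is nonincreasing. From now on $\delta\ge8\ell$.

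\medskip
{\sl Step 2: the weight near heavy intervals.} We claim that
\begin{equation}\label{B}
B\le C\,Z(t-\delta)/\delta .
\end{equation}
The terms $w_i(z)$ of $B$ with $f_i(z)\ge t-3\delta/4$ have $z\in[n]^2$, and their sum is at most $4Z(t-\delta)/\delta$.

Consider any other term, with $z$ within distance $1$ of a heavy interval $I$. If $z'\in I$ and $f_1(z')>t-\delta/2$, then $T_1(z')-T_i(z)\ge\delta/4-(p+1)\ge0$, so $w_i(z)\le w_1(z')$. Also $\sum_I(f_1-t+\delta/2)^+\ge|I|\delta/2$. Hence
\[
w_i(z)\le\frac2{|I|\delta}\sum_Iw_1\,(f_1-t+\delta)^+ .
\]
At most $9|I|$ points are within distance $1$ of $I$. In each column, a minimal family of heavy intervals with the same union as all of them covers each point at most twice. Summing over these families proves \eqref{B}.

\medskip
{\sl Step 3: the comparison flow.}
Fix $\omega\in\{0,\dots,\ell-1\}$, and use it to mark both rows and columns. Prolong each equilibrium route horizontally, so that it starts at $(\underline{o_1},o_2)$ and ends at $(\overline{d_1},d_2)$. The resulting flow $S$ satisfies
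\[
T_1\le S_1\le T_1+\ell,\qquad S_2=T_2 .
\]
The new destinations lie in marked columns $x\le2n$, and each receives at most $\ell$. Define
\[
\tau(x,y)=\begin{cases}\infty&\text{if $y$ is marked,}\\
(t+\ell-\underline x-\underline y)^+&\text{otherwise.}\end{cases}
\]
For $x\le2n$ and $y\le n$, the expression in parentheses is at least $\ell$. So \eqref{tau} holds, and $e=(S_1-\tau)^+$ vanishes outside $[n]^2$. On the unmarked rows of $[n]^2$ we have $\ell\le\tau\le M$ and
\begin{equation}\label{compare}
f_1-t-3\ell\le T_1-\tau\le S_1-\tau\le f_1-t\le M .
\end{equation}

Apply Proposition~\ref{level}. By (a) and \eqref{compare}, each pool $P$ avoids the marked rows and is heavy. Consequently
\[
|P|\le p,\qquad \sum_Pe\le pM,
\]
and all points within distance $1$ of $P$ are in $N$. Let $B^\omega$ be the part of the sum $B$ that comes from points in a marked row or column. Let $Z_1^\omega$ be the part of $Z_1(t+\delta)$ that comes from unmarked rows.

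\medskip
{\sl Step 4: Wardrop's condition.} We claim that
\begin{equation}\label{wardrop}
\sum\xi_1(S_1'-S_1)+\sum\xi_2(S_2'-S_2)\ge-C\ell B .
\end{equation}
Let $\pi$ be an equilibrium route from $o$ to $d$, let $\tilde\pi$ be its prolongation, and let $\tilde\pi'$ be a replacement of $\tilde\pi$. Let $\pi'$ be the route from $o$ to $d$ that has the horizontal links of $\tilde\pi'$ for $o_1\le x<d_1$. At the prices $\xi\ge0$, the route $\pi'$ costs at least as much as $\pi$. So $\tilde\pi'$ can be cheaper than $\tilde\pi$ by no more than the price of two sets of links.

The first set consists of the links of the prolonged parts from which the route was moved. They lie in $\Omega$. Summed over all routes, they cost at most $\ell\sum_\Omega\xi_1$.

The second set consists of the vertical links of $\pi'$ that are not in $\tilde\pi'$. These are the links $(o_1,y)$ with $o_2\le y<\tilde\pi'(o_1-1)$, and the links $(d_1,y)$ with $\tilde\pi'(d_1)\le y<d_2$. By (b) they lie in $N$, and a given link arises from at most $p$ origins and $p$ destinations. By (A1) their total cost is at most $2p\sum_N\xi_2$. Since $p\le\ell$ and $\xi_i\le2\kappa w_i$, this proves \eqref{wardrop}.

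\medskip
{\sl Step 5: horizontal links.}
Fix a pool $P$ and a point $z_P\in P$. On the unmarked rows of $P^+$, the level $\tau$ has a constant value $\tau_P$. Put $s_P=\tau_P-\ell\ge0$ and $\bar c=c_1(z_P,\cdot)$. By the mass balance in (c),
\[
\sum\xi_1(a_P-e\one_P)=\sum_{P^+}\big(\xi_1-\bar c(s_P)\big)a_P-\sum_P\big(\xi_1-\bar c(s_P)\big)e .
\]
A link in a marked row contributes at most $2\kappa pMw_1$. On the other links $a_P,e\le M$. By \eqref{freeze} we may replace $\xi_1$ by $\bar c(T_1)$ there, with an error of at most $CM(\ell/n)^\alpha w_1$ per link.

After this replacement, a term of the first sum is positive only if $T_1>s_P$. In that case $a_P\le(\tau_P-T_1)^+\le\ell$, so the term is at most $2\kappa\ell w_1$.

All terms of the second sum are nonnegative, because $e>0$ implies $T_1>s_P$. Consider a link of $[n]^2$, in an unmarked row, where $f_1>t+\delta$. By \eqref{compare} it has $e\ge f_1-t-\delta>0$, so it belongs to a pool $P$, and it has $T_1-s_P\ge\delta/2$. Moreover $T_1\ge n$, so $g(T_1)=w_1$. By \eqref{gain}, its term is at least $\frac{\beta\delta}{2M}w_1(f_1-t-\delta)$.

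Each link lies in at most two sets $P^+$, and $\ell\le M(\ell/n)^\alpha$. Summing over the pools, we get
\begin{equation}\label{horizontal}
\sum\xi_1(S_1'-S_1)\le-\frac{\beta\delta}{2M}Z_1^\omega+CM(\ell/n)^\alpha B+CMpB^\omega .
\end{equation}

\medskip
{\sl Step 6: vertical links.}
By (c), the function $\psi(x,y)$ in \eqref{stream} vanishes unless $(x,y)$ or $(x,y+1)$ lies in a pool, and only that pool contributes. Thus $|\psi|\le pM$, and the marked columns contribute at most $CMpB^\omega$ to $\sum\xi_2(S_2'-S_2)$.

Now fix an unmarked column $x$ and omit it from the notation. We use (d), then the convexity of $\Psi_2(y,\cdot)$, and then the fact that $K$ is doubly stochastic:
\begin{align*}
\sum_y\xi_2(y)(S_2'-S_2)(y)
&\le\sum_{y,y'}K(y,y')\,\xi_2(y)\big[T_2(y')-T_2(y)\big]\\
&\le\sum_{y,y'}K(y,y')\big[\Psi_2(y,T_2(y'))-\Psi_2(y,T_2(y))\big]\\
&=\sum_{y,y'}K(y,y')\big[\Psi_2(y,T_2(y'))-\Psi_2(y',T_2(y'))\big].
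\end{align*}
If $y\ne y'$ and $K(y,y')>0$, then (d) gives $(x,y')\in N$. It also gives $|y-y'|<\ell$, because $\Omega$ avoids the marked rows. By \eqref{freeze}, the last bracket is then at most $2\kappa M(\ell/n)^\alpha w_2(x,y')$. Summing over all columns,
\begin{equation}\label{vertical}
\sum\xi_2(S_2'-S_2)\le CM(\ell/n)^\alpha B+CMpB^\omega .
\end{equation}

\medskip
{\sl Step 7: averaging.}
Combine \eqref{wardrop}, \eqref{horizontal} and \eqref{vertical}, and average over $\omega$. The set $N$ does not depend on $\omega$, so the mean of $B^\omega$ is at most $2B/\ell$. The mean of $Z_1^\omega$ is at least $Z_1(t+\delta)/2$. Hence
\[
\frac{\beta\delta}{4M}Z_1(t+\delta)\le CM\Big[\Big(\frac\ell n\Big)^\alpha+\frac p\ell\Big]B\le CM\Big(\frac pn\Big)^{\alpha/2}B .
\]
Together with \eqref{B}, this gives \eqref{goal}.
\endpf

\subsection{End of the proof of Theorem~\ref{main}}

Let $T^0$ be the flow obtained by sending every packet first East and then South. A horizontal link then carries only traffic born in its row, and a vertical link only traffic that ends in its column. So $T_i^0\le n$. Wardrop's condition gives, with sums over $i$ and $z\in[n]^2$,
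\[
\sum\xi_i(T_i-n)\le\sum\xi_i(T_i-T_i^0)\le0 .
\]
We have $f_i-M/2\le T_i-n$, and $w_i\le\xi_i$ where $T_i\ge n$. Therefore
\[
Z(M/2)\le\sum\xi_i(T_i-n)^+\le\sum\xi_i(n-T_i)^+\le4\kappa n^3g(n),
\]
that is, $Y(M/2)\le4\kappa n/M$.

Put $Y_j=Y(3M/4-2^{-j}M/4)$ and $\sigma=\alpha/4$. Proposition~\ref{recursion} gives $Y_{j+1}\le C_18^jY_j^{1+\sigma}$, with $C_1=C_1(\alpha,\beta,\kappa)$. Let $\eta=C_1^{-1/\sigma}8^{-1/\sigma^2}$. If $Y_0\le\eta$, induction gives $Y_j\le8^{-j/\sigma}\eta$. Then $Y(3M/4)=0$, so all loads are at most $3M/4$, contrary to the definition of $M$. Hence $\eta<Y_0\le4\kappa n/M$, and $M\le4\kappa n/\eta$.
\endpf

\section{The Continuum Equilibrium}\label{continuum}

Let $D=[0,1]^2$. A demand is now a finite measure $\gamma$ on the pairs $o\le d$ of points of $D$. Let $\mathcal R$ be the set of curves $\zeta:[0,2]\to D$ with nondecreasing coordinates and with $\zeta_1+\zeta_2$ $1$-Lipschitz. It is compact for uniform convergence. As in \cite{CJS,BC}, a routing of $\gamma$ is a measure $Q$ on $\mathcal R$ whose endpoints have distribution $\gamma$. Its flow is defined by
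\[
\int_D\varphi\,dT_i=\int_{\mathcal R}\Big(\int\varphi(\zeta)\,d\zeta_i\Big)\,dQ(\zeta),\qquad\varphi\in C(D).
\]
The inner integral is continuous on $\mathcal R$. Following the Beckmann transformation, we call a routing of $\gamma$ an equilibrium if it minimizes
\[
\Phi(T)=\sum_i\int_D\Psi_i(z,T_i(z))\,dz,
\]
where $\Phi=+\infty$ unless $T$ is absolutely continuous.

\begin{theorem}\label{cont}
Suppose that both marginals of $\gamma$ have densities at most $\rho$. Suppose that $g$ satisfies (A2), and that $h_i,k_i$ satisfy (A3) on $D$ with $n$ replaced by $1$. Then an equilibrium exists, its flow is unique, and
\[
\|T_i\|_{L^\infty(D)}\le C(\alpha,\beta,\kappa)\,\rho,\qquad i=1,2 .
\]
\end{theorem}

{\bf Proof.-}
Let $m=n-1$, and label the nodes by $\{0,\dots,m\}^2$. Give the node $z$ the costs $c_i(z/m,\cdot)$. For $\omega$ uniform in $[0,1)^2$, let $r_\omega(z)=\lfloor mz+\omega\rfloor$. Let $\gamma_n$ be $m$ times the mean image of $\gamma$ under $(r_\omega,r_\omega)$. Each node sends and receives at most $\rho/m$, and (A3) holds with $2\kappa$. By Theorem~\ref{main}, the equilibrium flow $T^n$ of $\gamma_n$ is bounded by $C\rho$.

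Let $\hat T^n$ be the function on $D$ equal to $T^n(z)$ on the square $(z+[0,1)^2)/m$. Divide the lengths and the rates of the discrete routes by $m$, to obtain measures on $\mathcal R$. Along a subsequence, these converge weakly to a routing of $\gamma$, and $\hat T^n$ converges weakly-$*$ in $L^\infty$ to its flow $T$. So $T_i\le C\rho$. Let $\Phi_n$ be $m^{-2}$ times the potential \eqref{pot}. Then $\Phi_n(T^n)=\Phi(\hat T^n)+o(1)$, and convexity gives $\Phi(T)\le\liminf\Phi_n(T^n)$.

Take any routing of $\gamma$, with flow $T'$, such that $\Phi(T')<\infty$. For almost every $\omega$, the map $r_\omega$ sends a given curve to a lattice route. Averaging over $\omega$ and multiplying by $m$ gives a routing of $\gamma_n$. Its load on the horizontal link $(x,y)$ is $\int\chi_{x,y}T_1'$, where
\[
\chi_{x,y}(z)=m^2\,\one_{[x,x+1]}(mz_1)\,(1-|mz_2-y|)^+ ,
\]
and similarly for vertical links. Each $\chi_{x,y}$ is a probability density on the plane, and $m^{-2}\sum\chi_{x,y}=1$ almost everywhere on $D$. By Jensen's inequality and the uniform continuity of $h_i$ and $k_i$, this routing has $\Phi_n\le\Phi(T')+o(1)$. Since $T^n$ minimizes $\Phi_n$, we conclude that $\Phi(T)\le\Phi(T')$. Uniqueness of the flow follows from strict convexity.
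\endpf

\begin{remark}\rm
Under these assumptions the flow need not be continuous, nor lie in the space $H^1$ used in \cite{SABD}. Send traffic of unit density from each $(x,y)\in[0,\frac12]^2$ to $(x+\frac12,y)$. The only flow has $T_1=\min(x,1-x)\one\{y\le\frac12\}$.
\end{remark}

\section{Example}\label{example}

Theorem~\ref{main} compares the equilibrium with the worst matrix allowed by (A1). The next result shows that it cannot be compared in the same way with the best routing of its own matrix.

\begin{theorem}\label{gap}
Let every link have the cost $c(s)=s$. For each $n\ge129$ there is a traffic matrix on $[n]^2$ that has a routing with all loads at most $2$, and whose Wardrop equilibrium has a load of at least $n^{1/22}/3$.
\end{theorem}

For this cost the equilibrium is also the global optimum. The theorem implies that, for $q>44$, its $\ell^q$ norm is not within a constant factor of the least possible one either.

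\medskip
{\bf Proof.-}
{\sl Step 1: a nested construction.}
Let $L_0$ be a multiple of $4$. A {\sl block} of depth $j$ and amplitude $A$ is a routing on $3^j$ consecutive rows and on the columns $0,\dots,L$, where $L=2^jL_0$, with the following properties. Here $S$ is its flow and $V(x,y)=\sum_{x'<x}S_1(x',y)$.
\begin{enumerate}[i.]
\item In each row, a rate $A$ starts at the western end and a rate $A$ finishes at the eastern end. Every route does exactly one of the two, and is called {\sl entering} or {\sl leaving} accordingly.
\item $V(x,y)\ge V(x,y+1)$ for consecutive rows, with equality if $S_2(x,y)>0$.
\item $|V(x,y)-\frac76Ax|\le\frac16A\min(x,L-x)$.
\end{enumerate}
For depth $0$, the entering traffic ends at $3L/4$. Of the leaving traffic, $A/3$ starts at $L/4$ and $2A/3$ at $3L/4$. The loads on the four quarters are $A,\frac43A,\frac43A,A$, and (i)--(iii) hold.

For depth $j+1$, divide the rows into three equal bands. In the middle band, between the columns $L/4$ and $3L/4$, place a block of depth $j$ and amplitude $\frac87A$. All traffic runs straight on the first and last quarters. The rest is as follows.
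\begin{itemize}
\item In a northern row, the entering traffic splits at $L/4$. A part $A/7$ descends to the corresponding middle row, where it feeds the inner block together with that row's own entering traffic. A part $2A/3$ continues and ends at $L/2$. The remainder ends at $L/4$. The leaving traffic starts at $L/4$ and runs straight.
\item In a southern row, the entering traffic runs straight and ends at $3L/4$. Of the leaving traffic, $2A/3$ starts at $L/2$, a part $A/7$ comes out of the inner block and descends at $3L/4$ from the corresponding middle row, and the remainder starts at $3L/4$.
\end{itemize}
Property (i) is preserved. The loads on the four quarters are $A,\frac53A,A,A$ in a northern row and $A,A,\frac53A,A$ in a southern row. For $x=L/4+s$ with $0\le s\le L/2$, we thus have
\[
V(x,y)=\tfrac14AL+\tfrac43As+\lambda A\min(s,L/2-s).
\]
Here $\lambda=\frac13$ in the northern band and $\lambda=-\frac13$ in the southern band. In the middle band, (iii) for the inner block gives $|\lambda|\le\frac16\cdot\frac87<\frac13$. On the outer quarters, including the columns $L/4$ and $3L/4$, the function $V$ does not depend on $y$. With (ii) for the inner block, this proves (ii).

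On the outer quarters, (iii) holds with equality. For $0\le s\le L/4$,
\[
-\frac L{24}-\frac s6\ \le\ \frac{V(x,y)}A-\frac76x\ \le\ -\frac L{24}+\frac s2\ \le\ \frac L{24}+\frac s6=\frac x6 .
\]
The range $L/4\le s\le L/2$ is symmetric. This proves (iii).

\medskip
{\sl Step 2: the demand.}
Let $j$ be the largest integer with $129\cdot18^j\le n$. Put $m=3^j$, $L_0=128m^2$ and $H=(8/7)^j$. Take the block of depth $j$ and amplitude $1$. Its total rate is $2m$. Its flow satisfies $S_1\le2H$ everywhere, and $S_1\ge H$ on the $L_0$ links of the innermost block. Let $\gamma$ be the average of its traffic matrix over the eastward translations by $0,\dots,m-1$. This fits in an $n\times n$ grid.

Any routing of the matrix of the block gives a routing of $\gamma$ by the same averaging. The result has vertical loads at most $2$, because the total rate between two consecutive rows is at most $2m$. Send the entering traffic East and then South, and the leaving traffic South and then East. Each row then carries at most $1$ of each kind. So $\gamma$ has a routing with all loads at most $2$.

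\medskip
{\sl Step 3: the equilibrium.}
The equilibrium flow $T$ minimizes $\|T_1\|^2+\|T_2\|^2$, in the $\ell^2$ norm. Compare it with the averaged block. Averaging does not increase $\|S_1\|$, and the averaged vertical loads are at most $2$ and have sum at most $2m^2$. Hence
\[
\|T_1\|^2\le\|S_1\|^2+4m^2 .
\]
By (ii), the sum of $S_1$ over the horizontal links of any route from $o$ to $d$ is at least $V(d)-V(o)$, with equality for the routes of the block. Translating $o$ and $d$ eastwards by less than $m$ lowers $V(d)-V(o)$ by at most $2Hm$. Hence
\[
\langle S_1,T_1\rangle\ge\|S_1\|^2-4Hm^2 .
\]
These two inequalities give $\|T_1-S_1\|^2\le12Hm^2$. If $T_1\le H/2$ everywhere, the innermost block alone would contribute at least $L_0H^2/4=32H^2m^2$, which is impossible. Finally $(8/7)^{22}>18$, so
\[
\max T_1>\frac H2\ge\frac12\Big(\frac n{18\cdot129}\Big)^{1/22}\ge\frac{n^{1/22}}3 .
\]
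\endpf

\section{Conclusions}

On a one-way square grid with the costs of Section~\ref{model}, a limit on the rate at which each node sends and receives is enough to keep Wardrop routing within a constant factor of the best worst-case load. This holds for any number of classes, and it makes the continuum equilibrium bounded. The existence of a lightly loaded routing is not enough, as Theorem~\ref{gap} shows.

We have not optimized the constant of Theorem~\ref{main}, which is large, or the exponent of Theorem~\ref{gap}. The proof uses that all turns are between the same two directions, and that the cost of a link depends only on its own load. It does not cover two-way grids, three-dimensional networks, or costs coupled by interference.

\end{document}
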